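\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\textbf{Consistency of the Nearest Neighbor Varentropy Estimate via Two Tail Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Leonenko, Sun and Taufer that the nearest neighbor estimate of varentropy is asymptotically unbiased and $L^2$-consistent. It rests on two elementary tail bounds for the nearest neighbor distance, valid for every density and every sample size. No maximal function or variance inequality is used, and the original hypotheses are weakened to two logarithmic moment conditions.
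\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with Lebesgue density $f$, and write $h(X)=-\log f(X)$ for its information content. The mean and variance
\[
H=\E\,h(X),\qquad V=\Var\,h(X)
\]
are the Shannon entropy and the varentropy of $X$. The latter is unchanged by invertible affine maps, and Song (2001) proposed it as a measure of the shape of a distribution.

Kozachenko and Leonenko (1987) estimated $H$ from the nearest neighbor (NN) distances of an independent sample. Bulinski and Dimitrov (2019) proved that this estimate is asymptotically unbiased and $L^2$-consistent under conditions on local maximal and minimal functions of $f$. Leonenko, Sun and Taufer (2024) extended their method to an NN estimate of $V$. The method conditions on one or two sample points, proves uniform integrability at these points by repeatedly splitting tail integrals, and then integrates the resulting bounds.

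Several other works are close to our subject. Delattre and Fournier (2017) considered the same statistic, up to an additive constant. Using a variance bound of Bickel and Breiman (1983), they proved its convergence in probability for bounded continuous densities satisfying further integrability conditions. Devroye and Gy\"orfi (2022) showed that, for finite $H$, the entropy estimate is $L^1$-consistent exactly when $\E\log^+\|X\|<\infty$. Their analysis uses an Efron--Stein type inequality, a covering by cones and maximal inequalities. Penrose and Yukich (2011) obtained laws of large numbers for powers of NN distances by combining moment bounds with stabilization theory.

The simplification offered here is to bound the tails of the NN distance without conditioning on the point from which it is measured. Small distances are controlled by a union bound in which that point is integrated out first. Large distances are controlled by comparing volumes. Since the estimate is a sample variance, its first two moments then follow from the limit law of two and of four NN distances. Besides basic facts on convergence in law, we use only the Lebesgue differentiation theorem.

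The individual devices are familiar. The limit law in Lemma~\ref{lem:law} goes back to Kozachenko and Leonenko (1987), and its computation for one and two points appears in the papers of 2019 and 2024 cited above. Disjointness of the NN balls of half radius is a standard way to bound moments of NN distances; see Biau and Devroye (2015, Chapter~2). For bounded $f$, the estimate for small distances is essentially in Penrose and Yukich (2011, Lemma~3.2). Deducing a law of large numbers from the asymptotic independence of a few exchangeable terms is the usual argument in propagation of chaos (Sznitman 1991).

Section 2 contains the notation and the statements. Theorems~\ref{thm1} and~\ref{thm2} are proved in Sections 3 and 4. The Appendix, on which these proofs do not depend, shows that our condition on $\|X\|$ is necessary.

\section{Main Results}

Let $X_1,X_2,\ldots$ be independent copies of $X$. We write $B(x,r)$ for the open Euclidean ball, $v_d$ for the volume of $B(0,1)$, $\gamma$ for Euler's constant, and $\log^+t=\log\max\{t,1\}$. For $N\ge2$ and $1\le i\le N$ put
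\[
\rho_i=\min_{j\le N,\ j\ne i}\|X_i-X_j\|,\qquad
\xi_i=(N-1)v_d\rho_i^d,\qquad \eta_i=\log\xi_i .
\]
These variables depend on $N$. Almost surely $\rho_i>0$, and the vector $(\eta_1,\ldots,\eta_N)$ is exchangeable. With $\zeta_i=\eta_i+\gamma$, the estimate of Leonenko, Sun and Taufer (2024) is
\begin{equation}\label{VN}
V_N=\frac1N\sum_{i=1}^N\zeta_i^2-\Big(\frac1N\sum_{i=1}^N\zeta_i\Big)^2-\frac{\pi^2}{6}.
\end{equation}
For $p>0$ we consider the condition
\begin{equation}\tag{$\mathrm M_p$}
\E\big(\log^+\|X\|\big)^p<\infty
\qquad\text{and}\qquad
\E\big(\log^+f(X)\big)^p<\infty .
\end{equation}

\begin{theorem}\label{thm1}
If $(\mathrm M_2)$ holds, then $\E\,h(X)^2<\infty$ and $\E V_N\to V$ as $N\to\infty$.
\end{theorem}

\begin{theorem}\label{thm2}
If $(\mathrm M_4)$ holds, then $\E(V_N-V)^2\to0$ as $N\to\infty$.
\end{theorem}

To compare with the original statements, let $G(t)=t\log^+t$, and let $M_f(x,R)$ and $m_f(x,R)$ be the supremum and infimum over $0<r\le R$ of the average of $f$ on $B(x,r)$. Set
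\begin{gather*}
K_{f,\alpha}(\varepsilon_0)=\int\Big(\E\,G\big(\big|\log\|X-x\|\big|^\alpha\big)\Big)^{1+\varepsilon_0}f(x)\,dx,\\
Q_f(\varepsilon_1,R_1)=\E\,M_f(X,R_1)^{\varepsilon_1},\qquad
T_f(\varepsilon_2,R_2)=\E\,m_f(X,R_2)^{-\varepsilon_2}.
\end{gather*}
Leonenko, Sun and Taufer (2024) assume that these functionals are finite for some positive values of the parameters, with $\alpha=1,2$ for asymptotic unbiasedness and $\alpha=1,2,3,4$ for $L^2$-consistency. Both of their theorems are contained in the next statement, in which $T_f$ plays no part.

\begin{corollary}\label{cor}
Let $Q_f(\varepsilon_1,R_1)<\infty$ for some $\varepsilon_1,R_1>0$, and let $\varepsilon_0>0$. If $K_{f,2}(\varepsilon_0)<\infty$, then $\E V_N\to V$. If $K_{f,4}(\varepsilon_0)<\infty$, then $\E(V_N-V)^2\to0$.
\end{corollary}

\begin{proof}
We check $(\mathrm M_p)$ when $K_{f,p}(\varepsilon_0)<\infty$. The inner expectation in $K_{f,p}$ is finite for at least one $x$. Since $t\le e+G(t)$, this gives $\E|\log\|X-x\||^p<\infty$, and the first half of $(\mathrm M_p)$ follows from
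\[
\log^+\|X\|\le\log2+\log^+\|x\|+\log^+\|X-x\|.
\]
By the Lebesgue differentiation theorem, $f\le M_f(\cdot,R_1)$ almost everywhere. Hence $\E f(X)^{\varepsilon_1}<\infty$, which implies the second half.
\end{proof}

Both theorems apply, for instance, to every bounded density with $\E\|X\|^\delta<\infty$ for some $\delta>0$. This covers the nondegenerate Gaussian and Student laws, and all bounded densities with bounded support.

\section{Proof of Theorem \ref{thm1}}

Let $W$ be a standard exponential variable independent of $X$, and put
\[
Z=\log\frac{W}{f(X)}=h(X)+\log W .
\]
Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. We need two lemmas, which are proved at the end of this section.

\begin{lemma}\label{lem:law}
For every density $f$ and every fixed $k$, the vector $(\eta_1,\ldots,\eta_k)$ converges in law to $(Z_1,\ldots,Z_k)$ as $N\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:tail}
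For every density $f$, all $N\ge2$ and all $s,t>0$,
\begin{align}
\P(\xi_1<t)&\le \P\big(f(X)>s\big)+st,\label{lower}\\
\P(\xi_1>t)&\le 2\,\P\big(\|X\|>s\big)+v_d(4s)^d/t.\label{upper}
\end{align}
Consequently, under $(\mathrm M_p)$ the family $\{|\eta_1|^p\}_{N\ge2}$ is uniformly integrable.
\end{lemma}

We shall use the fact that a uniformly integrable sequence which converges in law has an integrable limit, and that its means converge to the mean of the limit (Billingsley 1999, Theorem~3.5).

Assume $(\mathrm M_2)$. By this fact and the two lemmas, $\E Z^2<\infty$. The variable $\log W$ is independent of $X$ and has variance $\pi^2/6$. Thus $h(X)=Z-\log W$ is square integrable, and
\[
\sigma^2:=\Var\,Z=V+\frac{\pi^2}{6}.
\]
Writing the sample variance in Eq.~\eqref{VN} as an average over pairs, we have
\begin{equation}\label{UN}
U_N:=V_N+\frac{\pi^2}{6}=\frac1{N^2}\sum_{i,j=1}^N D_{ij},
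\qquad D_{ij}=\tfrac12(\eta_i-\eta_j)^2 .
\end{equation}
Now $D_{12}$ converges in law to $\frac12(Z_1-Z_2)^2$ by Lemma~\ref{lem:law}. It is uniformly integrable by Lemma~\ref{lem:tail}, because $0\le D_{12}\le\eta_1^2+\eta_2^2$. Therefore
\begin{equation}\label{first}
\E U_N=\frac{N-1}{N}\,\E D_{12}\longrightarrow\tfrac12\E(Z_1-Z_2)^2=\sigma^2 ,
\end{equation}
that is, $\E V_N\to V$. \qed

\subsection{Proof of Lemma \ref{lem:law}}

Fix $t_1,\ldots,t_k>0$ and define $r_i$ by $(N-1)v_dr_i^d=t_i$, so that $r_i\to0$. Let $x_1,\ldots,x_k$ be distinct Lebesgue points of $f$; almost surely $X_1,\ldots,X_k$ are such points. Then
\[
q_i:=\int_{B(x_i,r_i)}f(y)\,dy=\frac{t_if(x_i)+o(1)}{N-1}.
\]
For large $N$ the closed balls with centers $x_i$ and radii $r_i$ are disjoint. Given $X_i=x_i$ for $i\le k$, the inequalities $\xi_i>t_i$, $i\le k$, then hold exactly when the other $N-k$ points avoid these balls. This has probability
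\[
\Big(1-\sum_{i=1}^kq_i\Big)^{N-k}\longrightarrow\prod_{i=1}^ke^{-t_if(x_i)} .
\]
By bounded convergence,
\[
\P\big(\eta_i>\log t_i\text{ for all }i\le k\big)\longrightarrow\prod_{i=1}^k\E\,e^{-t_if(X)}=\prod_{i=1}^k\P(Z>\log t_i).
\]
So the joint survival functions converge at every point of $\R^k$, which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

\emph{Small distances.} Define $r$ by $(N-1)v_dr^d=t$. If $\xi_1<t$, then $X_1\in B(X_j,r)$ for some $2\le j\le N$. Apply the union bound and integrate over $X_1$ first:
\[
\P\big(\xi_1<t,\ f(X_1)\le s\big)\le(N-1)\,\E\int_{B(X_2,r)}f(x)\one_{\{f(x)\le s\}}\,dx\le(N-1)v_dr^ds=st .
\]
This gives Eq.~\eqref{lower}.

\medskip\noindent
\emph{Large distances.} The balls $B(X_i,\rho_i/2)$ are disjoint, since $\|X_i-X_j\|\ge\max\{\rho_i,\rho_j\}$ for $i\ne j$. On the event $A_i=\{\|X_i\|\le s,\ \rho_i\le2s\}$, the $i$th ball lies in $B(0,2s)$. Comparing volumes, and then taking expectations, we obtain
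\[
\sum_{i=1}^N\rho_i^d\one_{A_i}\le(4s)^d,\qquad \E\big[\xi_1\one_{A_1}\big]\le v_d(4s)^d .
\]
The event $A_1$ occurs whenever $\|X_1\|\le s$ and $\|X_2\|\le s$, so $\P(A_1^c)\le2\P(\|X\|>s)$. Markov's inequality now gives Eq.~\eqref{upper}.

\medskip\noindent
\emph{Uniform integrability.} Let $Y=|\eta_1|/(d+1)$ and $u>0$. Take $s=e^u$, with $t=e^{-(d+1)u}$ in Eq.~\eqref{lower} and $t=e^{(d+1)u}$ in Eq.~\eqref{upper}. Then
\[
\P(Y>u)\le\varphi(u):=\P\big(\log f(X)>u\big)+2\,\P\big(\log\|X\|>u\big)+(1+4^dv_d)e^{-u}.
\]
The function $\varphi$ does not depend on $N$, and $\int_0^\infty u^{p-1}\varphi(u)\,du<\infty$ under $(\mathrm M_p)$. Hence
\[
\sup_{N\ge2}\E\big[Y^p\one_{\{Y^p>2a^p\}}\big]\le2\sup_{N\ge2}\E(Y^p-a^p)^+\le2p\int_a^\infty u^{p-1}\varphi(u)\,du,
\]
which tends to $0$ as $a\to\infty$. \qed

\section{Proof of Theorem \ref{thm2}}

Assume $(\mathrm M_4)$. For all indices $i,j,k,l$,
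\begin{equation}\label{dom}
0\le D_{ij}D_{kl}\le(\eta_i^2+\eta_j^2)(\eta_k^2+\eta_l^2)\le\eta_i^4+\eta_j^4+\eta_k^4+\eta_l^4 .
\end{equation}
By Lemma~\ref{lem:tail}, these products therefore have uniformly bounded means, and $D_{12}D_{34}$ is uniformly integrable. Expand the square of the sum in Eq.~\eqref{UN}. At most $6N^3$ of the $N^4$ terms have a repeated index, and each of the others has mean $\E[D_{12}D_{34}]$. Lemma~\ref{lem:law} with $k=4$ thus yields
\[
\E U_N^2=\E[D_{12}D_{34}]+O(1/N)\longrightarrow\tfrac14\E\big[(Z_1-Z_2)^2(Z_3-Z_4)^2\big]=\sigma^4 .
\]
Since $(\mathrm M_4)$ implies $(\mathrm M_2)$, Eq.~\eqref{first} holds as well, and
\[
\E(V_N-V)^2=\E U_N^2-2\sigma^2\,\E U_N+\sigma^4\longrightarrow0 .
\]
This completes the proof. \qed

\section*{Appendix}

\subsection*{A.1 Necessity of the condition on $\|X\|$}

The following argument and example are adapted from those of Devroye and Gy\"orfi (2022) for the entropy.

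\begin{proposition}\label{prop}
Let $m\in\{1,2\}$. If $\E(\log^+\|X\|)^{2m}=\infty$, then $\E U_N^m=\infty$ for every $N\ge3$.
\end{proposition}

\begin{proof}
Choose $s>0$ with $q=\P(\|X\|\le s)>0$. If $\|X_1\|>4s$ and $\|X_j\|\le s$ for $2\le j\le N$, then $\rho_1\ge\|X_1\|/2$ and $\rho_2\le2s$. On this event, Eq.~\eqref{UN} gives
\[
U_N\ge 2N^{-2}D_{12}\ge N^{-2}\log^2\big(\|X_1\|/(4s)\big).
\]
Hence $\E U_N^m\ge q^{N-1}N^{-2m}\,\E\big(\log^+(\|X\|/(4s))\big)^{2m}=\infty$.
\end{proof}

Thus, among densities with $\E\,h(X)^2<\infty$, the estimate is asymptotically unbiased if and only if $\E(\log^+\|X\|)^2<\infty$. Among densities with $\E(\log^+f(X))^4<\infty$, it is $L^2$-consistent if and only if $\E(\log^+\|X\|)^4<\infty$. We do not claim that the fourth moment of $\log^+f(X)$ is itself necessary.

\subsection*{A.2 Two remarks on the original statements}

Let $d=1$ and $a>1$. Take for $f$ the indicator of $\bigcup_{j\ge1}[e^j,e^j+\ell_j]$, where $\ell_j=cj^{-a}$ and $\sum_j\ell_j=1$. Then $V=0$, and $\E(\log^+|X|)^p<\infty$ exactly when $p<a-1$. For such $p$, since $f\le1$, there is a constant $C$ with
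\begin{equation}\label{ex}
\E\big|\log|X-x|\big|^p\le C\big(1+(\log^+|x|)^p\big),\qquad x\in\R .
\end{equation}
By Proposition~\ref{prop}, for every $N\ge3$ we have $\E V_N=\infty$ when $a=3$, and $\E V_N^2=\infty$ when $a=5$.

First, Corollaries 1 and 2 of Leonenko, Sun and Taufer (2024) allow a density bounded above, and bounded below on its support, with $\E|\log\|X_1-X_2\||^p<\infty$ for some $p>1$ and $p>2$, respectively. The choices $(a,p)=(3,3/2)$ and $(5,3)$ show that these exponents are too small. The exponents $p=2$ and $p=4$ suffice, because they give the first half of $(\mathrm M_p)$ exactly as in the proof of Corollary~\ref{cor}.

Second, the statement of their Theorem 2 mentions both $\alpha=1,2$ and $\alpha=1,2,3,4$. We have followed the second range, which is the one their proof uses, and the first would not suffice. Indeed, let $a=5$. Then Eq.~\eqref{ex} with $p=3$ gives $K_{f,\alpha}(1/4)<\infty$ for $\alpha=1,2$. Also $Q_f\le1$, and $T_f(1/2,1)<\infty$ because $m_f(x,1)\ge\ell_j/2$ on the $j$th interval. Nevertheless $\E V_N^2=\infty$ for $N\ge3$.

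\end{document}
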